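# On the number of second-order stationary points of $\ell_1$-regularized Student's $t$-regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we count the second-order stationary points of $\ell_1$-regularized Student's $t$-regression, a standard nonconvex test problem for proximal Newton and negative curvature methods. We take $m$ Gaussian measurements of a $k$-sparse signal $x^\circ$ of large amplitude and show that the landscape changes abruptly at $\lambda\|x^\circ\|_1=2m$. Below this threshold there is exactly one stationary point, and the Hessian is positive semidefinite at all nearly stationary points. Above it, for signals whose mass is spread over their support, there are $\exp(\widetilde\Theta(k^{1/3}m^{2/3}))$ second-order stationary points. The same estimate holds for the local minimizers that miss the signal. Hence second-order conditions do not enlarge the range of $\lambda$ in which stationarity guarantees recovery. An example shows that the threshold can lie strictly below that of the averaged objective.

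## 1 Introduction

This paper concerns the stationary points of the problem
$$
\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+\lambda\|x\|_1,\qquad f(x):=\sum_{i=1}^m\log\Big(1+\frac{(a_i^\top x-b_i)^2}{\nu}\Big),\tag{1.1}
$$
where $\lambda,\nu>0$, the $a_i^\top$ are the rows of $A\in\mathbb R^{m\times n}$, and $b=Ax^\circ+e$ is a noisy observation of a signal $x^\circ$ with $k\ge1$ nonzero entries.

The loss in (1.1) is used for data with heavy-tailed errors [1]. With signals of large dynamic range, (1.1) has become a routine test for Newton-type methods [2, 3, 4]. Zhu [4] developed two methods, HPGNCM and PGN2CM, that use negative curvature to reach approximate second-order stationary points of $\ell_1$-regularized problems, and tested them on (1.1). The complexity bounds in [4] say how quickly such a point is reached. They do not say how many such points exist, or whether they are better than first-order points. In the experiments of [4], the solvers that reach the tolerance report the same objective values whether or not they look for negative curvature.

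The closest results come from robust statistics. Loh [5] and Elsener and van de Geer [6] bound the error of stationary points in a region around $x^\circ$. Mei, Bai and Montanari [7] constrain $x$ to a Euclidean ball and prove that the local minimizer is unique when $m\gtrsim k\log^2n$ and $\lambda$ lies in a suitable range. They compare the objective with its expectation, and their constants depend on the loss and on the radius of the ball. Montanari and Saeed [8] study local minimizers of non-sparse estimators when $m$ is proportional to $n$. For the scalar Cauchy location model, Reeds [9] found the limiting law of the number of spurious solutions. As far as we know, neither a sharp threshold nor a count was known for (1.1).

*Our aim is to determine how many second-order stationary points Problem (1.1) has, and when they all recover the signal.* The answer is expressed through
$$
\Lambda:=\frac{\lambda\|x^\circ\|_1}{m}\qquad\text{and}\qquad K:=\frac{\|x^\circ\|_1^2}{\|x^\circ\|^2}\in[1,k].
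$$
Fix $\eta\in(0,1)$. Under Assumption 1.1 below, the following hold with probability $1-O(1/n)$.

- **(i)** If $\Lambda\le2-\eta$ and $m\ge C_\eta k\log^2n$, there is exactly one stationary point, and it recovers $x^\circ$ (Theorem 3.1). With a small tolerance, HPGNCM never takes a negative curvature step (Corollary 3.1).
- **(ii)** If $\Lambda\ge2+\eta$ and $m\ge C_\eta k\sqrt{k/K}\log^5n$, the number $M$ of second-order stationary points satisfies
$$
c_\eta K^{1/3}m^{2/3}(\log n)^{-4/3}\le\log M\le Ck^{1/3}m^{2/3}(\log n)^{5/3}.
$$
The lower bound counts only local minimizers with $\|x-x^\circ\|\ge\|x^\circ\|/2$ (Theorems 4.1 and 4.2).

For the signals of [4], $k/K$ is of the order of the dynamic range in decibels. When that range is polylogarithmic in $n$, the two bounds in (ii) agree up to logarithmic factors.

**Assumption and notation.**

**Assumption 1.1.**

- (i) $m\le n/2$, the entries of $A$ are independent standard normal variables, and $x^\circ,e,\lambda,\nu$ are deterministic.
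- (ii) $\lambda(\sqrt\nu+\|e\|)\le1/100$.

Part (ii) reads $\|x^\circ\|_1\ge100\Lambda m(\sqrt\nu+\|e\|)$. For fixed $\Lambda$, $\nu$ and noise per measurement, a dynamic range of order $\log n$ decibels is enough.

We write $L:=\log n$, and $\|\cdot\|$ for the Euclidean or spectral norm. The matrix $A_J$ consists of the rows of $A$ indexed by $J$, the matrix $A^S$ consists of the columns indexed by $S$, and $A^+$ is the pseudoinverse. The constants $C,c$ are absolute, while $C_\eta,c_\eta$ depend only on $\eta$. The notation $\widetilde\Theta$ hides powers of $L$.

**Organization.** Section 2 contains definitions and properties of Gaussian matrices. Sections 3 and 4 treat the two sides of the threshold. Section 5 gives two examples, and Section 6 concludes.

## 2 Second-order stationary points and related tools

### 2.1 Second-order stationary points

Let $\psi(t):=\log(1+t^2/\nu)$, $r=r(x):=Ax-b$, and $y_i:=\psi'(r_i)=2r_i/(\nu+r_i^2)$. Then
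$$
\nabla f(x)=A^\top y,\qquad\nabla^2f(x)=\sum_{i=1}^m\frac{2(\nu-r_i^2)}{(\nu+r_i^2)^2}\,a_ia_i^\top.\tag{2.1}
$$
Let $g(x)$ be the element of least norm in $\nabla f(x)+\lambda\partial\|x\|_1$.

**Definition 2.1.** A point $x$ is *stationary* if $g(x)=0$. It is a *2o point* if, in addition, $z^\top\nabla^2f(x)z\ge0$ whenever $\operatorname{supp}(z)\subseteq\operatorname{supp}(x)$.

This is condition (2.2) of [4]. Every local minimizer is a 2o point, and a 2o point passes the strong, strong\* and weak tests of [4] at all tolerances.

We call the indices in $J(x):=\{i:|r_i(x)|\le\sqrt\nu\}$ *inliers*, and the others *outliers*. For every $i$,
$$
y_ir_i=2-\frac{2\nu}{\nu+r_i^2}\ge0.\tag{2.2}
$$
Comparing $r_i^2$ with $\nu$ gives
$$
|r_i|\le\nu|y_i|\ \text{ for inliers},\qquad y_ir_i\ge\max\{1,\ 2-\nu y_i^2\}\ \text{ for outliers}.\tag{2.3}
$$

The second-order condition bounds the support, as it does for concave penalties in [10].

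**Lemma 2.1.** Suppose that any $m$ columns of $A$ are linearly independent. If a 2o point $x$ has an outlier, then $|\operatorname{supp}(x)|\le|J(x)|$.

*Proof.* Otherwise there is $z\ne0$, supported on at most $|J(x)|+1\le m$ elements of $\operatorname{supp}(x)$, with $A_{J(x)}z=0$. Since $Az\ne0$, (2.1) gives $z^\top\nabla^2f(x)z<0$. ∎

### 2.2 Gaussian matrices

The next lemma is proved in Appendix A.

**Lemma 2.2.** Let $A$ be a standard Gaussian $m\times n$ matrix with $m\le n$ and $n\ge100$. Put $C_1:=1700$.

(a) With probability at least $1-2/n$, all $J\subseteq[m]$ and $h\in\mathbb R^n$ satisfy
$$
\frac{|J|^{3/2}}{m}\|h\|\le C_1\big(\|A_Jh\|+L\|h\|_1\big).\tag{2.4}
$$

(b) If $m\le n/2$, then with probability at least $1-e^{-n/1250}$ we have $AA^+=I$ and
$$
\|w\|\le4\|A^\top w\|_\infty,\qquad\|A^+w\|_1\le4\|w\|\qquad\text{for all }w\in\mathbb R^m.\tag{2.5}
$$

(c) Almost surely, any $m$ columns are linearly independent, and no $m+1$ columns, taken with arbitrary signs, lie in an affine hyperplane.

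For $J=[m]$, (2.4) is a restricted eigenvalue inequality of the kind in [11]. Its dependence on $|J|$ produces the exponent $1/3$ in our counts, which also occurs for random hyperplane tessellations [12]. Inequality (2.5) is a weak form of the quotient property [13].

Let $\mathcal E$ be the event that (a), (b) and (c) all hold. The hypotheses of our theorems force $n$ to be large, so we assume throughout that $n\ge100$ and $\mathbb P(\mathcal E)\ge1-3/n$.

## 3 The landscape below the threshold

### 3.1 A dichotomy for stationary points

On $\mathcal E$, the point $\bar x:=x^\circ+A^+e$ satisfies $A\bar x=b$ and $\|\bar x-x^\circ\|_1\le4\|e\|$. In this section we put $h:=x-\bar x$, so that $r=Ah$. With $T:=\operatorname{supp}(x^\circ)$, the triangle inequality gives
$$
\|\bar x\|_1-\|x\|_1\le\|h_T\|_1-\|h_{T^c}\|_1+2\|\bar x_{T^c}\|_1\le2\sqrt k\|h\|-\|h\|_1+8\|e\|.\tag{3.1}
$$
As in [5, 7], we test stationarity in the direction $h$. If $\|g(x)\|_\infty\le\kappa\lambda$, write $g(x)=A^\top y+\lambda v$ with $v\in\partial\|x\|_1$. Then
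$$
y^\top r=(g(x)-\lambda v)^\top h\le\lambda\big(\kappa\|h\|_1+\|\bar x\|_1-\|x\|_1\big).\tag{3.2}
$$
Each outlier contributes about $2$ to the left side, which is the origin of the threshold. Define
$$
j_*:=(3C_1mL\sqrt k)^{2/3}.
$$

**Lemma 3.1.** Suppose that Assumption 1.1 and $\mathcal E$ hold, and that $\|g(x)\|_\infty\le\kappa\lambda$ with $0\le\kappa\le1/4$. Then $\|r_{J(x)}\|\le5\lambda\nu$. Moreover, either $x$ has no outliers, or
$$
|J(x)|\le j_*\qquad\text{and}\qquad2(m-j_*)\le(1+\kappa)\Lambda m+1.
$$

*Proof.* Write $J=J(x)$. By (2.5), $\|y\|\le4(1+\kappa)\lambda\le5\lambda$. Hence (2.3) gives $\|r_J\|\le5\lambda\nu\le1/\lambda$. From (2.2), (2.3) and (3.2),
$$
2(m-|J|)\le25\lambda^2\nu+\lambda\big(\kappa\|h\|_1+\|\bar x\|_1-\|x\|_1\big).\tag{3.3}
$$
Suppose that $|J|<m$. Since $25\lambda^2\nu+8\lambda\|e\|\le1$, inequalities (3.1) and (3.3) yield
$$
\frac1\lambda+\frac34\|h\|_1\le2\sqrt k\|h\|.
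$$
In particular $h\ne0$. By (2.4),
$$
\frac{|J|^{3/2}}m\|h\|\le C_1\Big(\frac1\lambda+L\|h\|_1\Big)\le3C_1L\sqrt k\|h\|,
$$
so $|J|\le j_*$. Finally, $\|h\|_1\le\|x\|_1+\|\bar x\|_1$. The right side of (3.3) is therefore at most $25\lambda^2\nu+(1+\kappa)\lambda\|\bar x\|_1\le(1+\kappa)\Lambda m+1$. ∎

The next lemma holds for every $\Lambda$.

**Lemma 3.2.** Suppose that Assumption 1.1 and $\mathcal E$ hold, and that $j_*\le m/2$. There is exactly one stationary point $\hat x$ without outliers. It is a local minimizer, and
$$
\varphi(\hat x)\le\Lambda m+1,\qquad\|\hat x-x^\circ\|\le CL(\sqrt\nu+\|e\|)/\sqrt m.
$$
Every other stationary point has $\varphi(x)\ge\frac m4\log m$.

*Proof.* Let $\hat\psi$ be an even, strictly convex $C^1$ function that equals $\psi$ on $[-\sqrt\nu,\sqrt\nu]$. Let $\hat\varphi$ be the coercive convex function obtained from $\varphi$ by replacing $\psi$ with $\hat\psi$.

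At a minimizer of $\hat\varphi$, (2.5) gives $|\hat\psi'(r_i)|\le4\lambda<\psi'(\sqrt\nu)$. Thus $|r_i|<\sqrt\nu$ for all $i$, and $\varphi=\hat\varphi$ nearby. Conversely, a stationary point of $\varphi$ without outliers is stationary for $\hat\varphi$, so it minimizes $\hat\varphi$.

Uniqueness follows as for the lasso [14]. By strict convexity, all minimizers share the same $r$ and $y$. They are supported in $S:=\{j:|(A^\top y)_j|=\lambda\}$. By Lemma 2.2(c), $|S|\le m$ and $A^S$ is injective, so the minimizer $\hat x$ is unique.

We have $\varphi(\hat x)\le\hat\varphi(\bar x)=\lambda\|\bar x\|_1\le\Lambda m+1$. In particular $\|\hat x\|_1\le\|\bar x\|_1$. Inequalities (3.1) and (2.4), with $J=[m]$, now give
$$
\sqrt m\|h\|\le C_1\big(5\lambda\nu+2L\sqrt k\|h\|+8L\|e\|\big).
$$
The condition $j_*\le m/2$ implies $2C_1L\sqrt k\le\sqrt m/4$, so the middle term can be absorbed. Applying (2.4) to $A^+e$ gives $\|\bar x-x^\circ\|\le CL\|e\|/\sqrt m$, and the error bound follows.

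By Lemma 3.1, any other stationary point has at least $m/2$ outliers. Since $\|y\|\le4\lambda$, at least $m/4$ of them satisfy $|y_i|\le8\lambda/\sqrt m$. For these, (2.3) gives $|r_i|\ge1/|y_i|\ge\sqrt{m\nu}$, and hence $\psi(r_i)\ge\log m$. ∎

### 3.2 Uniqueness results

**Theorem 3.1.** Suppose that Assumption 1.1 holds, $\Lambda\le2-\eta$, and $m\ge C\eta^{-3}kL^2$. With probability at least $1-3/n$, the point $\hat x$ is the only stationary point of Problem (1.1). Moreover,
$$
\|g(x)\|_\infty\le\eta\lambda/4\quad\Longrightarrow\quad\|r(x)\|\le\sqrt\nu/20.
$$

*Proof.* Work on $\mathcal E$ and take $\kappa=\eta/4$, so that $(1+\kappa)\Lambda\le2-\eta/2$. For large $C$ we have $1\le j_*\le\eta m/8$. Then $2j_*+1<\eta m/2$, which excludes the second alternative of Lemma 3.1. Thus $x$ has no outliers and $\|r\|\le5\lambda\nu\le\sqrt\nu/20$. Lemma 3.2 gives uniqueness. ∎

Let $x^+:=\operatorname{prox}_{(\lambda/t)\|\cdot\|_1}(x-\nabla f(x)/t)$ and $\mathcal G_t(x):=t(x-x^+)$. HPGNCM searches for negative curvature only at points where $\|\mathcal G_t(x)\|\le\varepsilon_g$ for some $t\ge1$.

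**Corollary 3.1.** In the setting of Theorem 3.1, let $L_g:=2\|A\|^2/\nu$ and $\varepsilon_g\le\eta\lambda/(4+4L_g)$. On $\mathcal E$, every such point satisfies $\nabla^2f(x)\succeq0$. Hence HPGNCM never takes a negative curvature step.

*Proof.* We have $\|x-x^+\|\le\varepsilon_g$ and $\mathcal G_t(x)-\nabla f(x)\in\lambda\partial\|x^+\|_1$. Since $\nabla f$ is $L_g$-Lipschitz, $\|g(x^+)\|\le(1+L_g)\varepsilon_g\le\eta\lambda/4$. Theorem 3.1 gives $\|r(x^+)\|\le\sqrt\nu/20$. By (2.5), $\|A\|\ge1/4$, so $\|A\|\varepsilon_g\le\lambda\nu\le\sqrt\nu/100$. Thus $\|r(x)\|<\sqrt\nu$, and (2.1) applies. ∎

Without Assumption 1.1(ii), all stationary points are still close to the signal.

**Proposition 3.1.** Suppose that Assumption 1.1(i) holds, $\|e\|\le\eta\|x^\circ\|_1/16$, $\Lambda\le2-\eta$, and $m\ge C\eta^{-3}kL^2$. On $\mathcal E$, every stationary point satisfies
$$
\|x-x^\circ\|\le C_\eta\big(\sqrt\nu+L\|e\|/\sqrt m\big).
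$$

*Proof.* By (2.2) and (3.2), $\|x\|_1\le\|\bar x\|_1$ and $y^\top r\le\lambda\|\bar x\|_1\le(2-\eta/2)m$. Hence $\sum_i\nu/(\nu+r_i^2)\ge\eta m/4$, so at least $\eta m/8$ indices have $r_i^2\le8\nu/\eta$. Applying (2.4) to these indices and using (3.1), we obtain
$$
(\eta/8)^{3/2}\sqrt m\|h\|\le C_1\big(\sqrt{8m\nu/\eta}+2L\sqrt k\|h\|+8L\|e\|\big).
$$
Absorb the middle term and conclude as in Lemma 3.2. ∎

## 4 The landscape above the threshold

### 4.1 Construction

On the segment $x=\theta x^\circ$, the objective is close to $2m\log(1-\theta)+\Lambda m|\theta|$ plus a constant. This function has a local minimum at $\theta=0$ when $\Lambda>2$. The difficulty is that $\varphi$ may decrease in directions transverse to the segment.

To block these directions, we choose a set $P$ of rows that are nearly orthogonal to $x^\circ$ and force them to be inliers. Such rows permit motion along the segment but resist transverse motion. Many different choices of $P$ then give many different minimizers.

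Throughout this subsection, $\beta:=\eta/4$ and $\delta:=\eta^2/1000$. We assume Assumption 1.1(i), $m\ge C_\eta k\sqrt{k/K}L^5$, and
$$
\Lambda\ge2+\eta,\qquad\lambda\sqrt\nu\le1/100,\qquad\|e\|\le\delta\|x^\circ\|_1.\tag{4.1}
$$
For $\Lambda\ge2+\eta$ and such $m$, the last two conditions follow from Assumption 1.1(ii).

Dividing $x,x^\circ,e,\sqrt\nu$ and $1/\lambda$ by $\|x^\circ\|$ changes neither the objective values nor (4.1). We may therefore assume that $\|x^\circ\|=1$, and we put $N:=\|x^\circ\|_1=\sqrt K$. Define
$$
j_1:=\big\lceil(16C_1mLN)^{2/3}\big\rceil,\qquad\tau:=\frac{j_1}{4C_1m},\qquad\ell:=\Big\lfloor\Big(\frac{\delta Nm}{8j_1}\Big)^2\Big\rfloor.
$$
Then $\ell\le j_1$, and $\ell$ is of order $\delta^2(mN)^{2/3}L^{-4/3}$. For large $C_\eta$,
$$
Lj_1\le\delta m,\qquad41N\sqrt{mL}\le\delta m\tau,\qquad\ell\ge4C_1^2kL^2.\tag{4.2}
$$
These inequalities follow from $m\ge C_\eta KL^5$, $m\ge C_\eta K$ and $mN\ge C_\eta k^{3/2}L^5$, respectively. The first two imply $1/n\le\tau\le1$ and $\lambda\tau\ge1/\delta$.

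The equation $\psi'(t)=5\lambda$ has two positive roots $t_-<\sqrt\nu<t_+$, with $t_-\le5\lambda\nu$ and $t_+\le2/(5\lambda)$. Define even $C^1$ functions $\psi_0$ and $\psi_1$ by
$$
\psi_0'(t)=\min\{\psi'(t),5\lambda\},\qquad\psi_1'(t)=\psi'(\min\{t,t_-\})\qquad(t\ge0),
$$
normalized by $\psi_0(t)=\log(\nu+t^2)$ for $t\ge t_+$ and by $\psi_1(0)=0$. The function $\psi_0$ limits the depth of the well of $\psi$ at zero, while $\psi_1$ keeps a residual inside that well. For $P\subseteq[m]$, let
$$
\varphi_P(x):=\sum_{i\in P}\psi_1(r_i)+\sum_{i\notin P}\psi_0(r_i)+\lambda\|x\|_1.
$$

**Lemma 4.1.** On $\mathcal E$, every local minimizer $x$ of $\varphi_P$ is a local minimizer of $\varphi$, and $P\subseteq J(x)$.

*Proof.* Let $w$ be the vector of slopes of the modified losses at $r(x)$. Stationarity gives $\|A^\top w\|_\infty\le\lambda$, so $|w_i|\le4\lambda$ by (2.5). Hence $|r_i|<t_-$ for $i\in P$, and $|r_i|\notin[t_-,t_+]$ for $i\notin P$. These conditions persist in a ball around $x$. On that ball all the slopes agree with $\psi'$, so $\varphi-\varphi_P$ is constant. ∎

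We compare $\psi_0$ with the $(2/\tau)$-Lipschitz function $\omega(t):=2\log\max\{|t|,\tau\}$. For all $t$,
$$
\psi_1(t)\ge5\lambda|t|-1,\qquad\omega(t)-5\Lambda L\,\mathbf 1_{\{|t|\le\tau\}}\le\psi_0(t)\le\omega(t)+\delta.\tag{4.3}
$$
The first bound follows from $t_-\le5\lambda\nu$. For $|t|\ge\tau$, the other two follow from $\tau\ge t_+$ and $\nu/\tau^2\le\delta$. For $|t|\le\tau$, use monotonicity, $\omega(t)\le0$, and
$$
\psi_0(0)\ge\psi_0(1/\lambda)-5\ge-2\log\lambda-5\ge-5\Lambda L,
$$
where the last step uses $\lambda\le\Lambda n$. Note also that $|\omega(t)|\le2L$ when $|t|\le N$.

**Lemma 4.2.** Let $\zeta$ be a standard normal variable. With probability at least $1-6/n$, the following statements hold.

(a) For all $h$ with $\|h\|_1\le2N$,
$$
\Big|\sum_i\omega(a_i^\top h)-m\,\mathbb E\,\omega(\|h\|\zeta)\Big|\le40N\sqrt{mL}/\tau.
$$

(b) There is a family $\mathcal F$ of at least $\frac12\binom{2j_1}{\ell}$ sets $P$ of size $\ell$ such that $\|A_Px^\circ\|\le\delta N$ and
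$$
\|\theta x^\circ+z\|_1\ge|\theta|N-\|A_Pz\|\qquad\text{for all }\theta\in\mathbb R,\ z\perp x^\circ.\tag{4.4}
$$

*Proof.* (a) Let $Z$ be the supremum of the left side. Symmetrization and the contraction principle [15, Theorem 4.12], applied to $\omega-\omega(0)$, give
$$
\mathbb EZ\le\frac8\tau\cdot2N\cdot\mathbb E\Big\|\sum_ia_i\Big\|_\infty\le\frac{32N\sqrt{mL}}\tau.
$$
As a function of $A$, the variable $Z$ is $(4N\sqrt m/\tau)$-Lipschitz in the Frobenius norm. By Gaussian concentration, it exceeds its mean by more than $\sqrt{2L}$ times this constant with probability at most $1/n$.

(b) Let $\gamma:=8j_1/m\le1$. Each event $|a_i^\top x^\circ|\le\gamma$ has probability at least $\gamma/2$. By Chernoff's bound, at least $2j_1$ of them occur, except with probability $e^{-j_1/2}\le1/n$. Let $Q$ consist of the first $2j_1$ such indices. Every $P\subseteq Q$ of size $\ell$ satisfies $\|A_Px^\circ\|\le\gamma\sqrt\ell\le\delta N$.

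The restriction of $A$ to $(x^\circ)^\perp$ is independent of $Ax^\circ$, and hence of $Q$. Condition on $Ax^\circ$ and fix such a $P$. We apply Lemma 2.2(a) to a matrix with $\ell$ rows and use (4.2). With probability at least $1-2/n$, all $z\perp x^\circ$ satisfy
$$
2\|z_T\|_1\le2\sqrt k\|z\|\le2C_1\sqrt{k/\ell}\,\big(\|A_Pz\|+L\|z\|_1\big)\le\|A_Pz\|+\|z\|_1.
$$
This implies (4.4), because $\|\theta x^\circ+z\|_1\ge|\theta|N+\|z\|_1-2\|z_T\|_1$. By Markov's inequality, (4.4) holds for at least half of these sets, except with probability $4/n$. ∎

**Lemma 4.3.** Suppose that $\mathcal E$ and the conclusions of Lemma 4.2 hold. For each $P\in\mathcal F$, the function $\varphi$ has a local minimizer $x$ with
$$
P\subseteq J(x),\qquad|J(x)|<j_1,\qquad\|x\|_1<\beta N,\qquad\|x-x^\circ\|\ge1/2.
$$

*Proof.* Let $\rho(x):=\|x\|_1+5\|r_P(x)\|$ and $\Omega:=\{x:\rho(x)\le\beta N\}$. We show that the minimum of $\varphi_P$ over the compact set $\Omega$ is attained in its interior.

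**Step 1: points of $\Omega$ are far from the signal.** Write $x\in\Omega$ as $\theta x^\circ+z$ with $z\perp x^\circ$. Then $A_Pz=r_P+e_P+(1-\theta)A_Px^\circ$, and (4.4) gives
$$
|\theta|N\le\beta N+\delta N+(1+|\theta|)\delta N.
$$
Hence $|\theta|\le\beta+3\delta$. The vector $h:=x-x^\circ$ therefore satisfies
$$
\|h\|\ge1-\beta-3\delta\ge1/2,\qquad\|h\|_1\le2N.\tag{4.5}
$$

Fewer than $j_1$ indices have $|r_i|\le\tau$. Otherwise (2.4), applied to $j_1$ of them, would give
$$
\frac{j_1^{3/2}}{2m}\le C_1\big(\tau\sqrt{j_1}+\|e\|+2LN\big)\le\frac{j_1^{3/2}}{4m}+3C_1LN,
$$
contrary to the definition of $j_1$. Since $\sqrt\nu\le\tau$, it follows that $|J(x)|<j_1$.

**Step 2: a lower bound on the boundary.** Put $\mu:=\mathbb E\,\omega(\zeta)$. Replacing $Ah$ by $r=Ah-e$ changes the sum in Lemma 4.2(a) by at most $2\sqrt m\|e\|/\tau$. By (4.2),
$$
\Big|\sum_i\omega(r_i)-m\,\mathbb E\,\omega(\|h\|\zeta)\Big|\le\delta m\qquad\text{whenever }\|h\|_1\le2N.\tag{4.6}
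$$
Also $\omega(st)\ge\omega(t)+2\log\min\{s,1\}$ for $s>0$. If $\rho(x)=\beta N$, then (4.3), Step 1, (4.6) and (4.2) give
$$
\begin{aligned}
\varphi_P(x)&\ge\lambda\rho(x)-\ell+\sum_{i=1}^m\omega(r_i)-2L\ell-5\Lambda Lj_1\\
&\ge m\big[\mu+\Lambda(\beta-7\delta)+2\log(1-\beta-3\delta)\big].
\end{aligned}
$$
The term $2L\ell$ accounts for the indices in $P$, where $|r_i|\le N$.

**Step 3: an interior point with a smaller value.** Let $b'$ agree with $b$ on $P$ and vanish elsewhere, and put $x':=A^+b'$. Then $r_P(x')=0$, and $r_i(x')=r_i(0)$ for $i\notin P$. By (2.5), $\rho(x')=\|x'\|_1\le8\delta N<\beta N$. Using (4.3), and (4.6) at $x=0$, we obtain
$$
\varphi_P(x')\le8\delta\Lambda m+m\mu+2\delta m+2L\ell\le m\,[\mu+10\delta\Lambda].
$$
Since $\log(1-a)\ge-a-a^2$ on $[0,1/2]$ and $\Lambda\ge2+\eta$,
$$
\Lambda(\beta-17\delta)+2\log(1-\beta-3\delta)\ge\eta^2/8-61\delta>0.
$$
Thus a minimizer of $\varphi_P$ over $\Omega$ has $\rho(x)<\beta N$ and is a local minimizer of $\varphi_P$. Lemma 4.1 and Step 1 complete the proof. ∎

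### 4.2 Counting results

**Theorem 4.1.** Suppose that Assumption 1.1(i) holds and $m\ge C_\eta k\sqrt{k/K}L^5$. With probability at least $1-9/n$, simultaneously for all $(\lambda,\nu,e)$ satisfying (4.1), Problem (1.1) has at least
$$
\exp\big(c_\eta K^{1/3}m^{2/3}L^{-4/3}\big)
$$
local minimizers with $\|x\|_1<\eta\|x^\circ\|_1/4$ and $\|x-x^\circ\|\ge\|x^\circ\|/2$.

*Proof.* The events used in Lemma 4.3 depend only on $A$, $\eta$ and $x^\circ/\|x^\circ\|$. Each $P\in\mathcal F$ yields a local minimizer whose inlier set contains $P$ and has fewer than $j_1$ elements. One minimizer therefore arises from at most $\binom{j_1}\ell$ sets. The number of distinct minimizers is at least
$$
\frac12\binom{2j_1}\ell\Big/\binom{j_1}\ell\ge2^{\ell-1}.\qquad∎
$$

For the upper bound we need the following lemma, proved in Appendix B.

**Lemma 4.4.** Under Assumption 1.1(i), almost surely, for every nonempty $S\subseteq[n]$ and every $\sigma\in\{-1,1\}^S$, the system
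$$
(A^S)^\top\psi'(A^Su-b)+\lambda\sigma=0\tag{4.7}
$$
has at most $(2m)^{|S|}$ solutions $u\in\mathbb R^S$. Here $\psi'$ acts entrywise.

**Theorem 4.2.** Suppose that Assumption 1.1 holds and $m\ge CkL^2$. With probability at least $1-3/n$, Problem (1.1) has at most $\exp(Ck^{1/3}m^{2/3}L^{5/3})$ 2o points.

*Proof.* On $\mathcal E$, every 2o point other than $\hat x$ has an outlier. By Lemmas 3.1 and 2.1, its support has at most $j_*$ elements. If the point is nonzero, it solves (4.7) for its own support and signs. By Lemma 4.4, the total number is at most
$$
1+\sum_{0\le q\le j_*}(2n)^q(2m)^q\le1+n^{3j_*}.\qquad∎
$$

When both theorems apply, the minimizers of Theorem 4.1 are isolated, and hence strict. By Lemma 3.2 their objective values are at least $\frac m4\log m$. Thus, for fixed $\Lambda>2$ and large $m$, the global minimizer is still $\hat x$ and still recovers the signal. Nevertheless, each of the other minimizers passes the stationarity tests of both methods in [4].

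## 5 Examples

### 5.1 A toy example

Let $e=0$. As $\nu\to0$, the averaged objective $\mathbb E\varphi$ converges for $x\ne x^\circ$, after a constant is subtracted, to
$$
2m\log\|x-x^\circ\|+\lambda\|x\|_1.
$$
A point $x\ne x^\circ$ is stationary for this function exactly when it is the soft-thresholding of $x^\circ$ at the level $t=\lambda\|x-x^\circ\|^2/(2m)$. Such a point exists if and only if
$$
\lambda\max_{t>0}\ \frac1t\sum_j\min\{|x_j^\circ|,t\}^2\ge2m.
$$

Take $k/3$ entries of magnitude $1$ and $2k/3$ entries of magnitude $1/2$. Then $\|x^\circ\|_1=2k/3$, $K=8k/9$, and the maximum equals $k/2$. The limiting averaged objective has spurious stationary points only for $\Lambda\ge8/3$. By Theorem 4.1, the actual objective has them for every fixed $\Lambda>2$ and all small $\nu$. Comparison with the expectation would therefore give the wrong threshold.

### 5.2 The customary choice of $\lambda$

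The experiments in [4] use $\lambda=0.1\|\nabla f(0)\|_\infty$. Fix $A,e,\nu$ and a unit vector $u$ such that the sample size condition of Theorem 4.1 holds with $\eta=1/2$. Put $x^\circ=Du$ and let $D\to\infty$.

Then $D\nabla f(0)\to-2\sum_ia_i/(a_i^\top u)$. Hence $\lambda\to0$, and the last two conditions in (4.1) eventually hold. On $\mathcal E$, (2.5) gives
$$
\lim_{D\to\infty}\Lambda\ge\frac{\sqrt K}{20\,m\min_i|a_i^\top u|}.
$$
For $0<t\le m$ we have $\mathbb P(m\min_i|a_i^\top u|>t)\le e^{-t/2}$. Taking $t=\sqrt K/60$ shows that the right side is at least $3$, except with probability $e^{-\sqrt K/120}$. For large $K$ and large amplitude, this rule thus places the Gaussian problem above the threshold.

The instances in [4] have $k\le51$, and all objective values reported there are below $0.34m$, well under $2m$. The agreement among the solvers is consistent with Theorem 3.1. Those instances use partial cosine transforms, however, so our theorems do not apply to them.

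## 6 Conclusions

For Gaussian measurements of a signal of large amplitude, Problem (1.1) passes from one stationary point to $\exp(\widetilde\Theta(k^{1/3}m^{2/3}))$ second-order stationary points at $\lambda\|x^\circ\|_1=2m$, provided that $k/K$ is polylogarithmic. Stationary points, second-order stationary points and local minimizers all stop guaranteeing recovery at this same value.

We have not shown that a particular method with a particular starting point is trapped above the threshold. The logarithmic factors, the regime where $k$ is proportional to $m$, and structured measurement matrices also remain open.

## Appendix A. Proof of Lemma 2.2

We use the following bound [16, Theorem II.13]. For a standard Gaussian $p\times q$ matrix with $p\ge q$, each of the events $\sigma_{\max}>\sqrt p+\sqrt q+t$ and $\sigma_{\min}<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.

(a) Put $j=|J|$. If $j\le8L$, then $j^{3/2}/m\le\sqrt j\le3L$ and (2.4) is immediate. Otherwise let $q:=\lfloor j/(4L)\rfloor\ge j/(8L)$.

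There are at most $n^{2j}$ submatrices of size $j\times q$. Taking $t=\sqrt{8jL}$ shows that all of them have norm at most $5\sqrt{jL}$, except with probability $n^{-2}$.

For each set of $q$ coordinates, take an $n^{-2}$-net of the corresponding unit sphere. Together these nets have at most $(3n^3)^q\le e^j$ points. For fixed $J$ and a fixed unit vector $v$, bounding the Gaussian density by its maximum gives
$$
\mathbb P\big(\|A_Jv\|\le s\sqrt j\big)\le(\sqrt e\,s)^j.
$$
Take $s=e^{-4}j/m$. A union bound over the nets and over the at most $(em/j)^j$ sets $J$ gives a failure probability of at most $e^{-3j/2}\le n^{-2}$. Outside the two exceptional events, every $q$-sparse unit vector satisfies
$$
\|A_Jv\|\ge e^{-4}\frac{j^{3/2}}m-\frac{5\sqrt{jL}}{n^2}\ge\frac{j^{3/2}}{100m}.
$$

As in [17], split $h=h_0+h_1+\cdots$ into blocks of $q$ coordinates in order of decreasing magnitude. Then $\sum_{l\ge1}\|h_l\|\le\|h\|_1/\sqrt q$, and
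$$
\frac{j^{3/2}}{100m}\|h\|\le\|A_Jh_0\|+\sqrt j\sum_{l\ge1}\|h_l\|\le\|A_Jh\|+6\sqrt{jL/q}\,\|h\|_1\le\|A_Jh\|+17L\|h\|_1.
$$
Summing the failure probabilities over $j\le n$ proves (a).

(b) Taking $t=0.04\sqrt n$ gives $\sigma_{\min}(A^\top)\ge\sqrt n/4$. Both inequalities follow from $\|\cdot\|\le\sqrt n\|\cdot\|_\infty$ and $\|\cdot\|_1\le\sqrt n\|\cdot\|$.

(c) Each exceptional event lies in the zero set of a nonzero polynomial in the entries of $A$. ∎

## Appendix B. Proof of Lemma 4.4

Fix $S$ and $\sigma$, and extend vectors in $\mathbb R^S$ by zeros. Put $h:=u-x^\circ$ and $r:=Ah-e$, and let $G(u,A)$ be the left side of (4.7).

The rational function $t\mapsto t\psi'(t-e_i)$ is nonconstant, so it has finitely many critical points. Hence the deterministic set
$$
\Gamma:=\{w\in\mathbb R^m:\ \psi'(w_i-e_i)+w_i\psi''(w_i-e_i)=0\ \text{ for all }i\}
$$
is finite. A zero of $G$ with $Ah=w\in\Gamma$ requires $(A^S)^\top\psi'(w-e)=-\lambda\sigma$, which has probability zero.

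We claim that $0$ is a regular value of $G$ on the open set $\{(u,A):Ah\notin\Gamma\}$. Otherwise, at some zero of $G$ in this set, there is $z\in\mathbb R^S\setminus\{0\}$ such that the gradient of $z^\top G$ with respect to every $a_i$ vanishes:
$$
\psi'(r_i)\,z+(a_i^\top z)\,\psi''(r_i)\,h=0\qquad\text{for all }i.
$$
Since $G=0$, some $\psi'(r_i)$ is nonzero. Thus $z=\alpha h$ with $\alpha\ne0$ and $h\ne0$. The displayed equations then say that $Ah\in\Gamma$, a contradiction.

By the parametric transversality theorem [18, Chapter 2], for almost every $A$ the Jacobian $\partial G/\partial u$ is nonsingular at every solution of (4.7). Multiplying (4.7) by the positive function $\prod_i(\nu+r_i^2)$ preserves this property. The result is a system of $|S|$ polynomial equations of degree at most $2m$ in $|S|$ unknowns. By Bézout's theorem, it has at most $(2m)^{|S|}$ nonsingular solutions. ∎
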